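\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\prox}{prox}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Two Moving Averages: A Short Convergence Proof for Switching Stochastic Gradient Oracles in Decentralized Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study C-DPSSG, the compressed decentralized method of Sharma, Narayanan and Balamurugan for non-smooth strongly convex-strongly concave saddle point problems. The method starts with plain stochastic gradients and later switches to variance reduced ones. We give a short, self-contained proof of its linear convergence theorem, with the original assumptions, parameters, switching point and logarithmic factor. In error coordinates, the consensus multiplier and the compression memory obey the same noisy moving average recursion, and the residual of the first is the input of the second. Expanding one square therefore controls both. A single strong monotonicity estimate then covers the two oracles. The proof needs no Bregman distances, no cocoercivity and no case analysis of the parameters. It also avoids convexity-concavity of the individual batch functions, which the original proof uses but does not assume.
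\end{abstract}

\section{Introduction}

This paper concerns the saddle point problem
\begin{equation}
\min_x\max_y\ \frac1m\sum_{i=1}^m f_i(x,y)+g(x)-r(y),\qquad f_i=\frac1n\sum_{l=1}^n f_{il},\tag{SPP}\label{spp}
\end{equation}
where $x$ and $y$ range over Euclidean spaces. It is to be solved by $m\ge2$ nodes of a connected network. Only node $i$ knows the batch functions $f_{il}$, and each node sends compressed messages to its neighbors.

Sharma, Narayanan and Balamurugan \cite{SNB} solve \eqref{spp} by an inexact primal dual hybrid gradient iteration (IPDHG). Their method, C-DPSSG, runs IPDHG with a general stochastic gradient oracle (GSGO) for $T_0$ iterations and with a stochastic variance reduced gradient oracle (SVRGO) afterwards. Their main result \cite[Theorem~1]{SNB} is a linear rate with explicit dependence on the conditioning of the problem, the network and the compression. Its proof extends the analysis of Prox-LEAD \cite{ProxLEAD} through nine lemmas, two corollaries and several propositions, and it treats each oracle separately.

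We prove the same theorem in about two pages, invoking no earlier convergence result. The \textbf{contributions} are as follows.
\begin{enumerate}
\item We write the communication step as two moving averages connected in series. One elementary inequality, applied twice, replaces the separate computations for the multiplier and the compression memory.
\item We analyze both phases at once, using one gradient estimate and one set of parameter inequalities. The individual batch functions need only be smooth.
\item We show that the same argument allows a different tuning of IPDHG with SVRGO, with a better dependence on the compression factor.
\end{enumerate}
We keep the potential functions of \cite{SNB}, since the constants in the theorem are defined through them. The simplification is in the proof that they decrease.

\medskip\noindent\textbf{Notations:}
We write $z=(x,y)$ and $F_{il}=(\nabla_xf_{il},-\nabla_yf_{il})$, and we put $F_i=\frac1n\sum_lF_{il}$. The local copies $z^i$ are stacked into $\bz$, and $\bz^\star$ consists of $m$ copies of the saddle point $z^\star$. A subscript $k\in\{x,y\}$ selects the $x$-block or the $y$-block of a vector. An $m\times m$ matrix acts on stacked vectors through its Kronecker product with an identity, and $J=\frac1m\mathbf1\mathbf1^\top$. For a positive semidefinite matrix $S$, we write $S^\dagger$ for its pseudoinverse and $\|w\|_S^2=w^\top Sw$. A superscript $+$ marks the next iterate, and $\log_+a=\log\max\{1,a\}$.

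\medskip\noindent\textbf{Paper Organization:}
Sections \ref{sec:alg} and \ref{sec:ass} give the algorithm and the assumptions. Section \ref{sec:step} studies one iteration, and Section \ref{sec:switch} reaches the main theorem. Earlier work is discussed in Section \ref{sec:rel}. All proofs are in Appendices \ref{app:basic}--\ref{app:main}, and Appendix \ref{app:compare} compares them with the original ones.

\section{Algorithm Description}\label{sec:alg}

The state of IPDHG consists of the iterate $\bz$, a consensus multiplier $D$ and a compression memory $H$. Let $s$ be the step size and $\G$ a gradient estimate. Each block $k\in\{x,y\}$ has parameters $\alpha_k,\gamma_k>0$ and a matrix $P_k=\frac{\gamma_k}2(I-W)$, where $W$ is the weight matrix of the network. With the block subscript dropped, one iteration is
\begin{equation}\label{ipdhg}
\begin{gathered}
\nu=\bz-s\G-sD,\qquad \hat\nu=H+Q(\nu-H),\\
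D^+=D+s^{-1}P\hat\nu,\qquad H^+=H+\alpha(\hat\nu-H),\qquad \bz^+=\prox(\nu-P\hat\nu).
\end{gathered}
\end{equation}
The compressor $Q$ and the proximal map act node by node. The latter is $\prox_{sg}$ on the $x$-block and $\prox_{sr}$ on the $y$-block. Algorithms 1 and 2 of \cite{SNB} implement \eqref{ipdhg} with one more variable, which always equals $WH$, so that only outputs of $Q$ are transmitted.

To form $\G$, node $i$ draws a batch $l$ with probability $p_{il}>0$ and computes
\begin{equation}\label{oracle}
\G^i=\frac{F_{il}(z^i)-\phi_{il}}{np_{il}}+\frac1n\sum_{l'=1}^n\phi_{il'},\qquad
\phi_{il}=\begin{cases}0&\text{for GSGO},\\ F_{il}(\tilde z^i)&\text{for SVRGO}.\end{cases}
\end{equation}
SVRGO then replaces the reference point $\tilde z^i$ by $z^i$ with probability $p\in(0,1]$. Every sampling or compression step uses fresh randomness. We put $p_{\min}=\min_{i,l}p_{il}$ and $q=np_{\min}\in(0,1]$.

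C-DPSSG \cite[Algorithm~3]{SNB} starts all nodes at a common point, with $D=0$ and $H=\bz$. In \emph{phase $0$}, which consists of the iterations $t<T_0$, it uses GSGO. At time $T_0$ it sets $\tilde\bz=\bz$. In \emph{phase $1$}, which consists of the iterations $t\ge T_0$, it uses SVRGO.

\section{Assumptions}\label{sec:ass}

The following conditions regroup Assumptions 1--9 of \cite{SNB}. They are in force throughout.

\begin{assumption}\label{a:sc}
Every $f_i$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y>0$.
\end{assumption}
\begin{assumption}
The functions $g$ and $r$ are proper, closed and convex.
\end{assumption}
\begin{assumption}\label{a:Q}
For some $\delta\ge0$ and all $w$, we have $\E Q(w)=w$ and $\E\|Q(w)-w\|^2\le\delta\|w\|^2$.
\end{assumption}
\begin{assumption}
The matrix $W$ is symmetric, stochastic and supported on the network. Its eigenvalue $1$ is simple, and its other eigenvalues lie in $(-1,1)$.
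\end{assumption}
\begin{assumption}\label{a:L}
For all $i,l$ and all $z=(x,y)$, $z'=(x',y')$,
\begin{align*}
\|\nabla_xf_{il}(z)-\nabla_xf_{il}(z')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf_{il}(z)-\nabla_yf_{il}(z')\|&\le L_{yx}\|x-x'\|+L_{yy}\|y-y'\|.
\end{align*}
\end{assumption}

Let $L$ be the largest of these four constants, let $\mu=\min\{\mu_x,\mu_y\}$, and let $\kappa_f=L/\mu$. We abbreviate $L_x=L_{yx}$ and $L_y=L_{xy}$. The graph condition number $\kappa_g$ is the ratio of the largest to the smallest positive eigenvalue of $I-W$.

\section{Understanding One Step of IPDHG with Either Oracle}\label{sec:step}

\subsection{Parameter Setting}

In phase $j\in\{0,1\}$, the parameters of \cite{SNB} are $s=s_j$ and
\begin{equation}\label{par}
\begin{gathered}
s_0=\frac{q\mu}{4\sqrt2L^2},\qquad s_1=\frac{q\mu}{24L^2},\qquad
\eta_k=\frac{4s^2(L^2+L_k^2)}q,\qquad b_k=s\mu_k-\frac{4s^2L_k^2}q-2j\eta_k,\\
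\alpha_k=\frac{b_k}{1+\delta},\qquad
\gamma_k=\frac{\min\{1,b_k/\sqrt\delta\}}{4(1+\delta)\lambda_{\max}(I-W)}.
\end{gathered}
\end{equation}
The minimum is read as $1$ when $\delta=0$. In each block we also put
\[
\theta=\|P\|=\frac{\min\{1,b/\sqrt\delta\}}{8(1+\delta)},\qquad \beta=\sqrt\delta\,\alpha,\qquad M=1-\frac{\beta}{1-\theta}.
\]
The smallest positive eigenvalue of $P$ is then $\theta/\kappa_g$. Appendix \ref{app:basic} verifies that in both phases
\begin{equation}\label{feas}
\frac{q}{144\kappa_f^2}\le b\le\frac14,\qquad (1+\delta)\alpha\le\frac12,\qquad \theta\le\frac18,\qquad 8\theta\delta\le\beta\le\frac b2 .
\end{equation}
In particular, $\frac67\le1-\frac47b\le M\le1$.

\subsection{Communication as Two Moving Averages}

Let $F^\star$ be the stack of the vectors $F_i(z^\star)$, and put $D^\star=-(I-J)F^\star$ and $H^\star=\bz^\star-sJF^\star$. Then
\[
H^\star=\bz^\star-sF^\star-sD^\star,\qquad PH^\star=0,\qquad \prox(H^\star)=\bz^\star .
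\]
The last equality restates the optimality condition $-\frac1m\sum_iF_i(z^\star)\in\partial g(x^\star)\times\partial r(y^\star)$. We use the error coordinates
\begin{gather*}
e=\bz-\bz^\star,\qquad d=s(D-D^\star),\qquad h=H-H^\star,\\
u=e-s(\G-F^\star),\qquad v=u-d=\nu-H^\star,\qquad \xi=\hat\nu-\nu .
\end{gather*}
Here $u$ is the error after a local gradient step and $\xi$ is the compression noise. Since the proximal map is nonexpansive, \eqref{ipdhg} gives, in each block,
\begin{equation}\label{err}
d^+=d+P(u-d+\xi),\qquad h^+=h+\alpha(v-h+\xi),\qquad \|e^+\|\le\|(I-P)v-P\xi\| .
\end{equation}
The range of $P$ consists of the vectors that sum to zero over the nodes. It contains $D^\star$, the initial $D$ and every increment of $D$, so it always contains $d$.

By \eqref{err}, $d$ is a noisy moving average of $u$, and $h$ is a noisy moving average of the residual $v=u-d$. The next lemma applies to both.

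\begin{lemma}\label{l:avg}
Let $0\preceq S\preceq I$ be a nonzero symmetric matrix with smallest positive eigenvalue $\lambda$. Let $a$ lie in the range of $S$, let $c$ be any vector, and let $\xi$ be a random vector with mean zero and finite variance. Then $a^+=a+S(c-a+\xi)$ satisfies
\[
\E\|a^+\|_{S^\dagger}^2\le(1-\lambda)\|a\|_{S^\dagger}^2+\|c\|^2-\|c-a\|_{I-S}^2+\|S\|\,\E\|\xi\|^2 .
\]
\end{lemma}

Each average thus contributes a negative multiple of its squared residual. The residual $v$ of the first average pays for the new iterate and for the input of the second. The residual $v-h$ of the second is exactly the vector being compressed, so it pays for all the noise. To state the outcome, define the energy of a block by
\[
\Psi=M\|e\|^2+\|d\|_{P^\dagger}^2+\frac\beta\alpha\|h\|^2 .
\]

\begin{lemma}\label{l:comm}
In each block and each phase, conditionally on the current state and on $\G$,
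\[
\E\Psi^+\le\|u\|^2+\Big(1-\frac\theta{\kappa_g}\Big)\|d\|_{P^\dagger}^2+(1-\alpha)\frac\beta\alpha\|h\|^2 .
\]
\end{lemma}

\subsection{The Gradient Step}

It remains to bound $\|u\|^2$, which involves neither the network nor the compressor. Write $\|w\|_\eta^2=\sum_k\eta_k\|w_k\|^2$, and measure the noise of the oracle in phase $j$ by $R_j$, where
\[
R_0=\frac{2s_0^2}{nq}\sum_{i,l}\|F_{il}(z^\star)\|^2,\qquad R_1=\|\tilde\bz-\bz^\star\|_\eta^2 .
\]

\begin{lemma}\label{l:grad}
In phase $j$, conditionally on the current state,
\[
\E\|u\|^2\le\sum_k(1-b_k)\|e_k\|^2+R_j-2j\|e\|_\eta^2 .
\]
\end{lemma}

\section{IPDHG with a Switch of Oracles}\label{sec:switch}

\subsection{Behavior for an Arbitrary Switching Point}

The potential and the rate of phase $0$, formed with the parameters of that phase, are
\[
\Phi=\Psi_x+\Psi_y,\qquad \rho_0=1-\min_k\min\Big\{\frac{3b_k}7,\frac{\theta_k}{\kappa_g},\alpha_k\Big\}.
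\]
Those of phase $1$, formed with its own parameters, are
\[
\tilde\Phi=\Psi_x+\Psi_y+\frac2pR_1,\qquad \rho_1=1-\min_k\min\Big\{\frac{3b_k}7,\frac{\theta_k}{\kappa_g},\alpha_k,\frac p2\Big\}.
\]
We write $\Phi_t$ for $t\le T_0$, and $\tilde\Phi_t$ for $t\ge T_0$, for the values at time $t$. These are the potentials of \cite{SNB}, because $\|d\|_{P^\dagger}^2=\frac{2s^2}\gamma\|D-D^\star\|_{(I-W)^\dagger}^2$ and $\beta/\alpha=\sqrt\delta$. With a second subscript marking the phase, the remaining constants of \cite{SNB} are
\begin{gather*}
V_e=\frac{R_0}{1-\rho_0},\qquad C_1=2\sqrt\delta\,(s_1-s_0)^2\|JF^\star\|^2,\\
C_{\max}=\max_k\max\Big\{\frac{M_{k,1}+2\eta_{k,1}/p}{M_{k,0}},\ \frac{s_1^2\gamma_{k,0}}{s_0^2\gamma_{k,1}},\ 2\Big\}.
\end{gather*}
We abbreviate $A=C_{\max}\Phi_0$ and $B=C_{\max}V_e+C_1$.

\begin{lemma}\label{l:run}
For all integers $T\ge T_0\ge0$, the iterates of C-DPSSG satisfy
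\[
\E\tilde\Phi_T\le\rho_1^{T-T_0}\big(A\rho_0^{T_0}+B\big).
\]
\end{lemma}

\subsection{Complexity of C-DPSSG}

Given $\epsilon>0$, we let phase $0$ reduce the term $A$ to $\epsilon/2$ and let phase $1$ do the same for $B$. The numbers of iterations needed are
\[
T_0=\Big\lceil\frac{\log_+(2A/\epsilon)}{\log(1/\rho_0)}\Big\rceil,\qquad
T_1=\Big\lceil\frac{\log_+(2B/\epsilon)}{\log(1/\rho_1)}\Big\rceil .
\]
This $T_0$ is the switching point prescribed in \cite{SNB}. As in the proof given there, the output at time $T$ is called $\epsilon$-accurate in expectation if $\E\tilde\Phi_T\le\epsilon$.

\begin{theorem}[{\cite[Theorem 1]{SNB}}]\label{t:main}
Under Assumptions \ref{a:sc}--\ref{a:L}, run C-DPSSG with the parameters \eqref{par} and the switching point $T_0$ above, and put
\[
K=\max\Big\{\frac{\sqrt\delta(1+\delta)\kappa_g\kappa_f^2}{np_{\min}},\ (1+\delta)\kappa_g,\ \frac{(1+\delta)\kappa_f^2}{np_{\min}},\ \frac2p\Big\}.
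\]
Then $\E\tilde\Phi_T\le\epsilon$ for every $T\ge T_0+T_1$. Moreover, $1/\log(1/\rho_j)\le1152K$ for $j=0,1$, and whenever $\epsilon\le2\min\{A,B\}$,
\[
T_0+T_1\le2+2304\,K\log\big(2\sqrt{AB}/\epsilon\big).
\]
The iteration complexity is therefore
\[
\mathcal O\Big(K\log\frac{2\sqrt{C_{\max}\Phi_0(C_{\max}V_e+C_1)}}{\epsilon}\Big).
\]
\end{theorem}

Since $\|\bz_T-\bz^\star\|^2\le\frac76\tilde\Phi_T$, Lemma \ref{l:run} shows that $\mathcal O(K)$ further iterations also give $\E\|\bz_T-\bz^\star\|^2\le\epsilon$.

Theorem \ref{t:main} covers every $\epsilon$ covered by the original argument. That argument requires $\epsilon<2A$, and it requires its iteration count $T(\epsilon)=2\log(2\sqrt{AB}/\epsilon)/\log(1/\rho_1)$ to exceed $T_0$. If $\epsilon\le2B$, the displayed bound applies. If $\epsilon>2B$, then $T_1=0$ and the accuracy is reached already at time $T_0<T(\epsilon)$.

Within a phase, the proof uses $\alpha$, $\gamma$ and $\beta$ only through \eqref{feas}. Another solution of those inequalities replaces the factor $\sqrt\delta(1+\delta)$ by $\delta$.

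\begin{corollary}\label{c:tune}
Run IPDHG with SVRGO from time $0$. Keep $s_1$ and $b_k$ from \eqref{par}, but take
\[
\alpha_k=\frac1{2(1+\delta)},\qquad \gamma_k=\frac{\min\{1,b_k/(2\delta)\}}{4\lambda_{\max}(I-W)}.
\]
Define $\tilde\Phi$ and $\rho_1$ using $\theta_k=\|P_k\|$ and $\beta_k=8\theta_k\delta$. Then $\E\tilde\Phi_T\le\rho_1^T\tilde\Phi_0$, and
\[
\frac1{1-\rho_1}=\mathcal O\Big(\max\Big\{\frac{\delta\kappa_g\kappa_f^2}{np_{\min}},\ \kappa_g,\ \frac{\kappa_f^2}{np_{\min}},\ \frac1p\Big\}\Big).
\]
\end{corollary}

\section{Related Work}\label{sec:rel}

The algorithm, its parameters, the two potentials and Theorem \ref{t:main} are due to Sharma, Narayanan and Balamurugan \cite{SNB}, who had earlier studied IPDHG without switching \cite{SNB22}. The short comparison of the potentials at time $T_0$ is also theirs. We are not aware of another proof of their theorem.

For minimization problems, iteration \eqref{ipdhg} is Prox-LEAD \cite{ProxLEAD}. It extends LEAD \cite{LEAD}, which in turn adds compression to NIDS \cite{NIDS}. The pseudoinverse norm on the multiplier and the form of $\Psi$ come from this line of work. The inequality in our Lemma \ref{l:comm} is that of \cite[Lemmas 3 and 4]{SNB}, proved there following \cite{ProxLEAD}. Our contribution is its derivation from the two moving averages \eqref{err}. A complexity linear in $\delta$, as in Corollary \ref{c:tune}, is known for LEAD on smooth minimization problems \cite{LEAD}.

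Compression against a memory was introduced with DIANA \cite{DIANA}, and the case $S=\alpha I$ of Lemma \ref{l:avg} is the familiar estimate for that memory. MURANA \cite{MURANA} treats the DIANA memory and the reference point of loopless SVRG \cite{LSVRG} as one mechanism. Variance reduction for saddle point problems was analyzed through monotone operators in \cite{BB}. Handling plain and variance reduced gradients with one noise term, as in Lemma \ref{l:grad}, follows the unified analyses \cite{GHR,BGBL}. The works in this paragraph concern a single machine or a central server, so they have no consensus multiplier.

\section{Conclusion}

The linear rate of C-DPSSG follows from one inequality for moving averages and one estimate for a stochastic gradient step. Like the original theorem, our result concerns a switching point fixed in advance. It does not cover the data dependent estimate of that point in \cite[Algorithm~4]{SNB}, under which different nodes may switch at different times.

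\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Basic Inequalities}\label{app:basic}

\textbf{Monotonicity.} By Assumption \ref{a:sc}, applied to $f_i(\cdot,y)$ at $x$ and to $f_i(x,\cdot)$ at $y$,
\[
f_i(x',y)-f_i(x,y')\ge\langle F_i(z),z'-z\rangle+\frac12\sum_k\mu_k\|z_k-z_k'\|^2 .
\]
Exchanging $z$ and $z'$ changes the sign of the left side. Adding the two inequalities gives
\begin{equation}\label{mono}
\langle F_i(z)-F_i(z'),z-z'\rangle\ge\sum_k\mu_k\|z_k-z'_k\|^2 .
\end{equation}

\noindent\textbf{Smoothness.} Squaring and adding the two bounds of Assumption \ref{a:L} gives
\begin{equation}\label{lip}
\|F_{il}(z)-F_{il}(z')\|^2\le2\sum_k(L^2+L_k^2)\|z_k-z_k'\|^2=\frac q{2s^2}\|z-z'\|_\eta^2 .
\end{equation}

\noindent\textbf{Proof of \eqref{feas}.} By \eqref{par}, we have $0\le s\mu_k-b_k\le(4+16j)s^2L^2/q$. The right side equals $s\mu/\sqrt2$ for $j=0$ and $5s\mu/6$ for $j=1$. Using $\mu\le\mu_k\le L$ and $s_1\le s\le s_0$, we obtain
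\[
\frac q{144\kappa_f^2}=\frac{s_1\mu}6\le b_k\le s_0L\le\frac14 .
\]
The definitions give $(1+\delta)\alpha=b$, $\theta\le\frac18$ and $8\theta\delta\le b\sqrt\delta/(1+\delta)=\beta$. Finally, $\beta\le b/2$ because $2\sqrt\delta\le1+\delta$.\qed

\section{Proofs for the Communication Step}

\begin{proof}[Proof of Lemma \ref{l:avg}]
Put $w=c-a$. Since $SS^\dagger a=a$, $SS^\dagger S=S$ and $\E\xi=0$,
\[
\E\|a+S(w+\xi)\|_{S^\dagger}^2=\|a\|_{S^\dagger}^2+2\langle a,w\rangle+\|w\|_S^2+\E\|\xi\|_S^2 .
\]
Substitute $2\langle a,w\rangle=\|c\|^2-\|a\|^2-\|w\|^2$, and use $\|a\|^2\ge\lambda\|a\|_{S^\dagger}^2$ and $\|\xi\|_S^2\le\|S\|\|\xi\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:comm}]
Put $N=\|v-h\|^2=\|\nu-H\|^2$. Assumption \ref{a:Q} gives $\E\xi=0$ and $\E\|\xi\|^2\le\delta N$. By \eqref{err}, Lemma \ref{l:avg} applies with $(S,a,c)=(P,d,u)$ and with $(S,a,c)=(\alpha I,h,v)$:
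\begin{align}
\E\|d^+\|_{P^\dagger}^2&\le(1-\theta/\kappa_g)\|d\|_{P^\dagger}^2+\|u\|^2-\|v\|_{I-P}^2+\theta\delta N,\label{e:d}\\
\alpha^{-1}\E\|h^+\|^2&\le(1-\alpha)\alpha^{-1}\|h\|^2+\|v\|^2-\big(1-(1+\delta)\alpha\big)N.\label{e:h}
\end{align}
The last relation in \eqref{err}, together with $0\preceq P\preceq\theta I\preceq I$, gives
\begin{equation}\label{e:e}
\E\|e^+\|^2\le\|(I-P)v\|^2+\theta^2\delta N\le\|v\|_{I-P}^2+\theta\delta N .
\end{equation}
Add \eqref{e:d}, \eqref{e:h} and \eqref{e:e} with weights $1$, $\beta$ and $M$. The terms in $v$ sum to $\beta\|v\|^2-(1-M)\|v\|_{I-P}^2$, which is nonpositive because $(1-M)(1-\theta)=\beta$. By \eqref{feas}, the coefficient of $N$ is at most $2\theta\delta-\beta/2\le0$. The remaining terms are those in the lemma.
\end{proof}

\section{Proof for the Gradient Step with GSGO and SVRGO}

\begin{proof}[Proof of Lemma \ref{l:grad}]
Let $l$ be the batch drawn at node $i$, and let $X$ and $Y$ be the stacks of
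\[
X^i=\frac{F_{il}(z^i)-F_{il}(z^\star)}{np_{il}},\qquad Y^i=\frac{\phi_{il}-F_{il}(z^\star)}{np_{il}} .
\]
By \eqref{oracle}, $\G-F^\star=X-(Y-\E Y)$. Since $\E\|Y-\E Y\|^2\le\E\|Y\|^2$,
\[
\E\|u\|^2\le\|e\|^2-2s\langle e,\E X\rangle+2s^2\E\|X\|^2+2s^2\E\|Y\|^2 .
\]
We have $\E X^i=F_i(z^i)-F_i(z^\star)$, so \eqref{mono} gives $\langle e,\E X\rangle\ge\sum_k\mu_k\|e_k\|^2$. Any vectors $a_1,\dots,a_n$ satisfy
\[
\E\Big\|\frac{a_l}{np_{il}}\Big\|^2=\sum_l\frac{\|a_l\|^2}{n^2p_{il}}\le\frac1{nq}\sum_l\|a_l\|^2 .
\]
With \eqref{lip}, this gives $2s^2\E\|X\|^2\le\|e\|_\eta^2$ and $2s^2\E\|Y\|^2\le R_j$. Hence
\[
\E\|u\|^2\le\sum_k(1-2s\mu_k+\eta_k)\|e_k\|^2+R_j .
\]
Finally, $4sL^2/q\le\mu$ in both phases, so \eqref{par} yields
\[
2s\mu_k-\eta_k=b_k+2j\eta_k+s\big(\mu_k-4sL^2/q\big)\ge b_k+2j\eta_k .\qedhere
\]
\end{proof}

\section{Proofs of the Convergence Results}\label{app:main}

\begin{proof}[Proof of Lemma \ref{l:run}]
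Sum Lemma \ref{l:comm} over the two blocks, average over $\G$, and insert Lemma \ref{l:grad}. In each block, $1-b\le(1-\frac37b)(1-\frac47b)\le(1-\frac37b)M$. Thus in phase $j$, conditionally on the current state,
\begin{equation}\label{rec}
\E[\Psi_x^++\Psi_y^+]\le\rho_j(\Psi_x+\Psi_y)+R_j-2j\|e\|_\eta^2 .
\end{equation}
For $j=0$ the term $R_0$ is constant, and a geometric sum gives
\begin{equation}\label{ph0}
\E\Phi_{T_0}\le\rho_0^{T_0}\Phi_0+V_e .
\end{equation}
For $j=1$ the reference point update gives $\E R_1^+=(1-p)R_1+p\|e\|_\eta^2$. Adding $2/p$ times this equality to \eqref{rec} cancels $\|e\|_\eta^2$ and leaves
\begin{equation}\label{ph1}
\E\tilde\Phi^+\le\rho_1(\Psi_x+\Psi_y)+\Big(1-\frac p2\Big)\frac2pR_1\le\rho_1\tilde\Phi .
\end{equation}

At time $T_0$ we compare the potentials term by term. Since $\tilde\bz=\bz$, the weight of $\|e_k\|^2$ changes from $M_{k,0}$ to $M_{k,1}+2\eta_{k,1}/p$. The term $\|d_k\|^2_{P_k^\dagger}$ is multiplied by $s_1^2\gamma_{k,0}/(s_0^2\gamma_{k,1})$. The vector $h$ becomes $h+(s_1-s_0)JF^\star$, so $\sqrt\delta\|h\|^2$ becomes at most $2\sqrt\delta\|h\|^2+C_1$. Therefore
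\[
\tilde\Phi_{T_0}\le C_{\max}\Phi_{T_0}+C_1 .
\]
Take expectations, insert \eqref{ph0}, and apply \eqref{ph1} $T-T_0$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
For $T\ge T_0+T_1$, Lemma \ref{l:run} gives $\E\tilde\Phi_T\le A\rho_0^{T_0}+B\rho_1^{T_1}\le\epsilon$. By the definition of the rates and the bound $1/b_k\le144\kappa_f^2/q$,
\[
\frac1{\log(1/\rho_j)}\le\frac1{1-\rho_j}\le\max_k\max\Big\{\frac7{3b_k},\ 8(1+\delta)\kappa_g,\ \frac{8\sqrt\delta(1+\delta)\kappa_g}{b_k},\ \frac{1+\delta}{b_k},\ \frac2p\Big\}\le1152K .
\]
Hence
\[
T_0+T_1\le2+1152K\big(\log_+(2A/\epsilon)+\log_+(2B/\epsilon)\big).
\]
For $\epsilon\le2\min\{A,B\}$, the two logarithms add up to $2\log(2\sqrt{AB}/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:tune}]
Now $\theta=\frac18\min\{1,b/(2\delta)\}$ and $\beta=\min\{\delta,b/2\}$, so \eqref{feas} holds. The proof of \eqref{ph1} therefore applies unchanged. The bound on the rate follows from $\kappa_g/\theta=8\kappa_g\max\{1,2\delta/b\}$, $1/\alpha\le4\max\{1,\delta\}$ and $1/b\le144\kappa_f^2/q$.
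\end{proof}

\section{Comparison of the Analysis Techniques}\label{app:compare}

The table matches the parts of the original proof with their replacements.

\begin{center}\small
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.29\textwidth}}
\toprule
Task & Proof in \cite{SNB} & Present proof\\
\midrule
Consensus and compression & Lemmas 3 and 4: separate expansions for $D$, $\nu$ and $H$, and comparisons of matrix norms & Lemma \ref{l:avg} twice, then one weighted sum\\[2pt]
Gradient oracles & Lemmas 5 and 7, Corollaries 1 and 2, and two propositions on Bregman distances & Lemma \ref{l:grad}, for both oracles\\[2pt]
Parameters & A feasibility analysis for each phase, split according to whether $b\le\sqrt\delta$ & The inequalities \eqref{feas}\\[2pt]
Recursion and iteration count & Lemmas 1, 2, 6 and 9, and a minimization over an auxiliary accuracy & The recursion \eqref{rec} and a sum of two logarithms\\
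\bottomrule
\end{tabular}
\end{center}

The second row also affects the hypotheses. In \cite{SNB}, squared gradient differences of each $f_{il}$ are bounded by Bregman distances of $f_{il}$. This cocoercivity bound requires $f_{il}$ itself to be convex-concave, since otherwise a Bregman distance can be negative. The stated assumptions require convexity-concavity only of the averages $f_i$. In Lemma \ref{l:grad}, strong monotonicity supplies a decrease of $2s\mu_k$ instead of $s\mu_k$, and the surplus absorbs the term for which cocoercivity was used. Theorem \ref{t:main} therefore holds under the assumptions as they are stated in \cite{SNB}.

\end{document}
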